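# Learning the Valuations of a $k$-demand Agent One Digit at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Conitzer (2020) showed that a $k$-demand agent's values for $n$ items, each an integer between $0$ and $W$, can be learned with $(1+o(1))\big(\frac{n\log W}{k\log(n/k)}+\frac nk\big)+O(\log W)$ demand queries. We prove this bound by a short counting argument. We write the values in base $b$ and run one descending-price auction per digit. Every query either sells $k$ items or lowers the auction clock, so each digit costs at most $n/k+b-1$ queries, and a suitable base gives the theorem. We also prove a deterministic lower bound of the same form.

## 1. Introduction

A seller who cannot ask a customer for his values can still post prices and watch what he takes. Such an experiment is called a *demand query*. With one good, the answer compares the value with the price, and binary search finds the value. With many goods and an additive buyer, all the searches can run side by side. A *$k$-demand* buyer is harder to read, because he takes at most $k$ goods. A good left on the shelf may have been too expensive, or it may have been crowded out by better bargains.

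This ambiguity arises only when the buyer's basket is full. In that case the seller can withdraw the $k$ goods just bought and ask again at the same prices. Once the basket is not full, everything left on the shelf is known to be too expensive, and the seller can lower the prices. With $n$ goods, the basket is full at most $n/k$ times in the whole process, however many price levels are tried. So trying $b$ levels costs hardly more than trying one, as long as $b$ is much smaller than $n/k$. Our proof applies this observation to each base-$b$ digit of the values in turn.

### 1.1. Our Results

The main theorem of Zhang & Conitzer (2020) bounds the number of demand queries needed to learn all the values by

$$(1+o(1))\left(\frac{n\log W}{k\log(n/k)}+\frac nk\right)+O(\log W). \tag{1}$$

In Section 2.1 we give a deterministic algorithm that, for any integer $b\ge2$, makes at most

$$\left(\left\lfloor \frac nk\right\rfloor+b-1\right)\big(\lfloor\log_b W\rfloor+1\big) \tag{2}$$

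queries. Substituting a value for $b$ yields (1), including the leading constant, for all $k$. That section contains the entire proof and uses no outside result.

We add two supplements, neither of which is needed for the proof. Section 2.2 gives a lower bound of the same shape as (2). Zhang and Conitzer state (1) as a guarantee for a particular algorithm, *biased binary search*, so Appendix A gives a short proof of (1) for that algorithm as well.

### 1.2. Related Work

The closest work is that of Zhang & Conitzer (2020), to whom the problem and the bound (1) are due. Theirs is the only earlier proof of (1) that we know of. Their algorithm compares items with a reference item and cuts intervals of candidate values unevenly. It retunes the cut as items finish, and switches to ordinary binary search near the end. The analysis uses a logarithmic potential, a description of the worst order in which items can finish, and an asymptotic estimate of a sum over the resulting substages. The proof in Section 2.1 needs none of these ingredients. They also prove lower bounds for randomized algorithms and study passive learning; we do not revisit those results.

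In the theory of searching, finding a single number digit by digit, with a linear scan for each digit, is a standard strategy for the egg-dropping puzzle (see, e.g., Devadas, 2017). Kleinberg & Leighton (2003) use successively finer scans to price a single good. We borrow this idea, and the descending clock is that of the classical Dutch auction. What we add is that a $k$-demand buyer lets $n$ scans share one clock, at an additive cost of $n/k$ per digit. The binomial sums in our lower bound, and their recurrence, come from the exact solution of the egg-dropping puzzle (Boardman, 2004).

Goldberg et al. (2020) learn the broader class of strong substitutes preferences from demand queries. For one unit-demand buyer, their bound is $O(n\log W)$. A close relative of the case $k=1$ arises in recovering the logits of a language model from its top token under chosen biases. There, Morris et al. (2023) use a binary search for each token, and Carlini et al. (2024) search on many tokens at once.

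## 2. Active Preference Elicitation

In this section, a buyer has unknown values $v_1,\dots,v_n\in\{0,1,\dots,W\}$, and the seller knows $n$, $W\ge1$ and $k\in\{1,\dots,n\}$. A query is a price vector $p$, under which item $i$ has utility $v_i-p_i$. The buyer takes the $k$ best items of positive utility, or all of them if there are fewer than $k$. Ties between items, and the treatment of zero utility, follow a fixed rule. The seller sees the set $S$ bought, and must determine $v$ exactly.

We write $r=n/k$ and $[n]=\{1,\dots,n\}$. Logarithms without a subscript are natural. In (1), the $o(1)$ term tends to zero as $r\to\infty$, uniformly in $W$. For bounded $r$, the assertion is that $O(\log W)$ queries suffice, read as $O(1)$ when $W=1$.

### 2.1. The Digit Auction Algorithm

Algorithm 1 holds one auction for each base-$b$ digit, starting with the most significant. The number $x_i$ is the part of $v_i$ learned so far, $s$ is the current place value, and $A$ is the set of items not yet sold in this auction. The clock $c$ counts down through the possible digits. When an item sells, the clock shows its digit.

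> **Algorithm 1** Digit Auction, with integer base $b\ge2$
>
> 1. Set $d=\lfloor\log_bW\rfloor+1$, and set $x_i=0$ for all $i$.
> 2. For $s=b^{d-1},\dots,b,1$, set $A=[n]$ and $c=b-1$, and repeat the following until $c=0$.
>    - Post $p_i=x_i+cs-\frac12$ for $i\in A$, and $p_i=W+1$ for $i\notin A$. Let $S$ be the set bought.
>    - For each $i\in S$, add $cs$ to $x_i$ and remove $i$ from $A$.
>    - If $|S|<k$, decrease $c$ by $1$.
> 3. Output $x$.

**Theorem 1.** *Algorithm 1 outputs $v$ after at most $(\lfloor n/k\rfloor+b-1)(\lfloor\log_bW\rfloor+1)$ queries. For a suitable base $b$ depending only on $n/k$, this number is at most*

$$(1+o(1))\left(\frac{n\log W}{k\log(n/k)}+\frac nk\right)+O(\log W).$$

The proof uses only two facts about the buyer. He never takes an item of negative utility, and if he takes fewer than $k$ items, then he takes every item of positive utility. How he chooses among more than $k$ bargains is irrelevant.

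*Proof.* We begin with correctness. Suppose an auction starts with $0\le v_i-x_i<bs$ for all $i$, as the first one does because $W<b^d$. Let $c_i=\lfloor(v_i-x_i)/s\rfloor\in\{0,\dots,b-1\}$, computed at that moment. An item $i\in A$ has positive utility if $c_i\ge c$, and negative utility otherwise. Items outside $A$ have negative utility.

Initially, $c_i\le c$ for all $i\in A$. This remains true, because the clock moves only after a query with $|S|<k$, and such a query sells every remaining item with $c_i=c$. Hence each item that sells does so at $c=c_i$, and each item left when the clock reaches $0$ has $c_i=0$. The auction therefore adds $c_is$ to every $x_i$, leaving $0\le v_i-x_i<s$. This is the hypothesis for the next auction, and for $s=1$ it says that $x=v$.

Next we count queries. Each query either removes $k$ items from $A$ or lowers the clock. Within one auction, the former happens at most $\lfloor n/k\rfloor$ times and the latter $b-1$ times. There are $d$ auctions, which proves the first bound.

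Finally we choose the base. If $r<3$, then $b=2$ gives at most $3(\log_2W+1)$ queries. If $r\ge3$, then $b=\lceil r/\log r\rceil$ gives at most

$$\left(r+\frac r{\log r}\right)\left(\frac{\log W}{\log r-\log\log r}+1\right)$$

queries. This is $O(\log W)$ for bounded $r$. As $r\to\infty$ it is $(1+o(1))\big(\frac{r\log W}{\log r}+r\big)$, uniformly in $W$. $\square$

### 2.2. A Nearly Matching Lower Bound

Algorithm 1 pays for a whole auction even when the leading digit has few possible values. This may look wasteful, but every deterministic algorithm must pay for a whole number of digits, in a slightly larger base.

**Proposition 1.** *Every deterministic algorithm that learns $v$ makes at least $r\,(\lfloor\log_{8r}W\rfloor+1)$ queries in the worst case.*

*Proof.* Let $h=\lfloor\log_{8r}W\rfloor$, and suppose an algorithm always stops within $T<r(h+1)$ queries. By padding, assume it makes exactly $T$. Define $N(t,j)=\sum_{l=0}^{j}\binom tl$, which is $0$ for $j<0$. Pascal's rule gives $N(t,j)=N(t-1,j)+N(t-1,j-1)$ for $t\ge1$.

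We have $N(T,h)\le W$. This is immediate for $h=0$, and for $h\ge1$,

$$N(T,h)\le r^h\sum_{l=0}^T\binom Tl r^{-l}=r^h(1+1/r)^T\le r^he^{h+1}\le(8r)^h\le W.$$

Let $t$ be the number of queries remaining, and let $y_i$ be the number of times item $i$ has been bought. An adversary maintains a box

$$\prod_{i=1}^n\,[\,a_i,\ a_i+N(t,h-y_i)\,]\ \subseteq\ [0,W]^n$$

with integer corners, all of whose points are consistent with the answers so far. Initially every $a_i$ is $0$.

Given a query, the adversary returns the set $S$ that a buyer with values $u_i=a_i+N(t-1,h-y_i)$ would take. This answer is unchanged if values inside $S$ rise and values outside $S$ fall. The adversary can therefore keep the part of the box where $v_i\ge u_i$ for $i\in S$ and $v_i\le u_i$ for $i\notin S$. By Pascal's rule, the new sides have the required lengths.

At the end, $\sum_iy_i\le kT<n(h+1)$, so $y_i\le h$ for some $i$. That side of the box has length $N(0,h-y_i)=1$. Two integer value vectors are then consistent with all the answers, so the algorithm fails on one of them. $\square$

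To compare the bounds, let $r\to\infty$ with $\log W/\log r\to\alpha$. If $\alpha$ is finite and not a positive integer, Theorem 1 and Proposition 1 show that the deterministic query complexity is $(1+o(1))(\lfloor\alpha\rfloor+1)\,r$. If $\alpha=\infty$, it is $(1+o(1))\,r\log W/\log r$. In particular, (2) can improve on (1) in the leading constant. For $W=\lfloor r^{3/2}\rfloor$, the complexity is $(2+o(1))r$, whereas (1) gives $(2.5+o(1))r$.

## 3. Future Directions

When $\alpha$ is a positive integer, the comparison above only places the complexity between $\alpha r$ and $(\alpha+1+o(1))r$. It would be interesting to describe the transition between these two values. One may also ask whether randomized algorithms must pay for a whole number of digits.

## A. Proof for Biased Binary Search

We recall the algorithm of Zhang & Conitzer (2020). It finds $v_1$ by binary search and fixes $p_1=v_1-\frac12$. Each item $i$ in $A=\{2,\dots,n\}$ gets an interval $[v_i^-,v_i^+]$, initially $[0,W]$, whose width we call $w_i$. While $\rho=(|A|+1)/k$ exceeds $2$, the algorithm repeats the following steps.

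1. With $q=(\log\rho)/\rho$ and $u_i=v_i^+-qw_i$, post $p_i=u_i-\frac12$ for $i\in A$.
2. If $1\in S$, set $v_i^+=u_i$ for all $i\in A\setminus S$. Otherwise, set $v_i^-=u_i$ for all $i\in S$.
3. Remove from $A$ each item with $w_i<1$, record its value as $\lfloor v_i^+\rfloor$, and price it at $\infty$.

The remaining items are split into two groups of size at most $k$. Each group is offered alone and learned by parallel binary search. (The published pseudocode tests $\rho$ at the end of the loop, which adds one query when $n\le2k$.)

**Proposition 2** (Zhang & Conitzer, 2020). *Biased binary search learns $v$, and its number of queries is at most (1).*

The correctness argument and the two single-query estimates below are theirs. We replace their analysis of the finishing order and the substages by charging each query to the items it updates.

*Proof.* Item $1$ has utility $\frac12$, and item $i\in A$ has utility $v_i-u_i+\frac12$. If exactly one of the two is bought, its utility is at least that of the other. Every update therefore preserves $v_i\in[v_i^-,v_i^+]$, so the recorded values are correct. The binary searches are correct because they offer at most $k$ items at a time, and they use $O(\log W)$ queries.

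For the loop, put $g(\rho)=\min\{(1-1/\rho)\log\rho,\ \log\rho-\log\log\rho\}$. Consider any run of consecutive loop queries that starts with $|A|\le m$ and has $g(\rho)\ge\gamma>0$ throughout. We claim that its length is at most

$$\frac mk\left(1+\frac{\log W}{\gamma}\right). \tag{3}$$

Divide the unit cost of each query equally among the items it updates, and let $\Delta$ be the decrease in $\log w_i$ for these items.

- If $1\in S$, at least $|A|-(k-1)=k(\rho-1)$ items are updated, and $\Delta=-\log(1-q)\ge(\log\rho)/\rho$.
- If $1\notin S$, the basket is full, since item $1$ has positive utility. So $k$ items are updated, and $\Delta=-\log q=\log\rho-\log\log\rho$.

In both cases an updated item pays at most $\min\{1/k,\ \Delta/(k\gamma)\}$. Its last update in the run costs it at most $1/k$. Its earlier updates leave $w_i\ge1$, so their values of $\Delta$ sum to at most $\log W$. Summing over the items proves (3).

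For $\rho>2$ we have $g(\rho)>1/3$, because $(\log2)/2>1/3$ and $z-\log z\ge1$ for all $z>0$. Thus (3) shows that the loop ends, and that it uses $O(\log W)$ queries when $r$ is bounded.

For $r\to\infty$, apply (3) twice. While $\rho\ge r/\log^2r$, take $m=n$ and $\gamma=(1-o(1))\log r$. Afterwards, take $m=n/\log^2r$ and $\gamma=1/3$. The total is at most

$$r\left(1+\frac{\log W}{(1-o(1))\log r}\right)+\frac{r\,(1+3\log W)}{\log^2r}=(1+o(1))\left(\frac{r\log W}{\log r}+r\right).\qquad\square$$
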